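\documentclass[reqno,12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cum}{\operatorname{C}}
\newcommand{\M}{\operatorname{M}}
\newcommand{\calo}{{\mathcal O}}
\newcommand{\calt}{{\mathcal T}}
\newcommand{\vep}{\varepsilon}

\title[A short proof of Gaussian fluctuations]{A Short Proof of Gaussian Fluctuations for Sample Covariance Matrices with Small Classes of Dependent Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}


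\begin{document}

\begin{abstract}
Friesen, L\"owe and Stolz (2012) studied sample covariance matrices whose data are centered, have a common variance and bounded moments, and fall into independent classes of size $n^{o(1)}$. They showed that the higher cumulants of traces of powers vanish asymptotically, and that shifted Chebyshev polynomials diagonalize the covariance if dependent entries rarely share a row or column. We give a short proof, based on an exact expansion of the Chebyshev traces over the matchings of a cycle. The original statement needs corrections in its centering and normalization. We make them and show that they are necessary.
\end{abstract}

\maketitle

\section{Introduction}

To an $s(n)\times t(n)$ array $\Y_n$ of centered random variables one associates the sample covariance matrix
$$\W_n=\frac1n\Y_n\Y_n^*.$$
Suppose that both dimensions grow in proportion to $n$, and that the entries are i.i.d.\ with moments of all orders. Then the spectrum of $\W_n$ follows the Mar\v{c}enko--Pastur law, and the traces $\tr(\W_n^k)$ have Gaussian fluctuations, a result that goes back to Jonsson \cite{Jonsson}. Their covariance becomes diagonal in a basis of shifted Chebyshev polynomials. See Cabanal-Duvillard \cite{CD} and Kusalik, Mingo, and Speicher \cite{KMS} for Wishart matrices, and Johansson \cite{Johansson} for the Hermitian analogue.

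Schenker and Schulz-Baldes \cite{SSB} studied such fluctuations for Wigner matrices whose entries are grouped into small independent classes, with arbitrary dependence inside a class. For sample covariance matrices of this kind, the Mar\v{c}enko--Pastur law is due to Hofmann-Credner and Stolz \cite{HCS}, and the fluctuation theorem to Friesen, L\"owe, and Stolz \cite[Thm.\ 2.3]{FLS}. Most of the work in \cite{FLS} goes into the covariance. Partitions of two circles are reduced to non-crossing ones, stripped of nested pairs, and cut into half pair partitions. These are then enumerated and identified with the entries of an inverse Chebyshev matrix. The second proof in \cite{FLS} imports the first reductions from \cite{SSB} and keeps the enumeration. We know of no other proof for this model.

In the present paper we avoid all of these steps. We write the trace of a Chebyshev polynomial as a sum over closed walks, weighted so that an isolated backtracking step contributes the centered factor $|a|^2-\E|a|^2$. An estimate on a single circle then shows, under the hypotheses of Theorem \ref{main}(b), that in degree at least two only the walks that never revisit a class matter. Sums over such walks of different lengths are exactly orthogonal.

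Several ingredients are known. The way of counting in Section \ref{facts}, the argument for the higher cumulants, and the exclusion of non-dihedral pairings are those of \cite{SSB,FLS}, in condensed form. The link between Chebyshev polynomials and non-backtracking walks was exploited by Feldheim and Sodin \cite{FS}, whose expansion for general entries \cite[Part III]{FS} also centers the backtracking steps. Kargin \cite{Kargin} used this link to diagonalize the fluctuations for i.i.d.\ entries, starting from an identity for entries of modulus one. Banerjee and Ma \cite{BM} approximate sums over cycles in random graphs by Chebyshev traces, and Koehler and Leung \cite{KL} reach the cycle modes of Wigner matrices by resumming over matchings of the complete graph. Our weights are an entrywise relative of the cyclic Wick products of Mingo and Speicher \cite{MS}, and it is classical that the matching polynomial of a cycle is a Chebyshev polynomial \cite{HL}. What we add is the form of the expansion in Lemma \ref{identity} and the variance estimate in Proposition \ref{approx}. None of the results just mentioned is used as an input.

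Section \ref{results} states the theorem and compares it with the formulation in \cite{FLS}. Section \ref{facts} contains the one counting lemma that is needed. Part (a) of the theorem is proved in Section \ref{higher}, and part (b) in Sections \ref{matchings}, \ref{simple} and \ref{dihedral}. Section \ref{fixed}, which is not part of that proof, determines when the polynomials may be chosen independently of $n$.

\section{Set-up and main results}
\label{results}

Write $[m]=\{1,\ldots,m\}$, $s=s(n)$, $t=t(n)$, and assume that $s/n\to\kappa$ and $t/n\to\mu$ with $\kappa,\mu\in(0,\infty)$. The entries $a(p,q)=a_n(p,q)$ of $\Y_n$ are complex random variables with
\begin{equation}\label{moments}
\E\, a(p,q)=0,\qquad \E|a(p,q)|^2=\sigma^2>0,\qquad \sup_{n,p,q}\E|a(p,q)|^k<\infty\quad(k\ge1).
\end{equation}
An equivalence relation $\sim_n$ on $[s]\times[t]$ is given, and the families of entries indexed by its classes are mutually independent. (This is the sense in which independence is used in \cite{FLS}.) Let $\beta_2(n)$ be the largest size of a class, and let
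\begin{align*}
\beta_0(n):={}&\#\{(p,p',q):(p,q)\sim_n(p',q),\ p\ne p'\}\\
&\vee\#\{(p,q,q'):(p,q)\sim_n(p,q'),\ q\ne q'\}.
\end{align*}

A \emph{walk} of length $2k$ is a sequence $P=(P_1,\ldots,P_{2k})$ of index pairs $P_l=(p_l,q_l)\in[s]\times[t]$ with $q_l=q_{l+1}$ for odd $l$ and $p_l=p_{l+1}$ for even $l$. The \emph{positions} $l$ are read modulo $2k$. They form a \emph{circle}, on which $l$ has the \emph{neighbors} $l\pm1$. Put $a_l(P)=a(P_l)$ for odd $l$ and $a_l(P)=\overline{a(P_l)}$ for even $l$. Then
\begin{equation}\label{trace}
\tr(\W_n^k)=\frac1{n^k}\sum_P a(P),\qquad a(P):=\prod_{l=1}^{2k}a_l(P).
\end{equation}
A $j$-tuple of walks induces a partition of the disjoint union of its $j$ circles: two positions share a block if and only if their index pairs are equivalent. Let $\M_n(\pi)$ be the set of tuples that induce the partition $\pi$.

For a permutation $g$ of $[2m]$, let $\pi_g$ be the partition of two circles of length $2m$ that pairs $l$ on the first with $g(l)$ on the second. The permutations that map neighbors to neighbors form the dihedral group $D_{4m}$. Define
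\begin{equation}\label{un}
\begin{aligned}
U_n(2)&:=\frac1{n^2}\sum_{(p,q)\sim_n(p',q')}\Cov\bigl(|a(p,q)|^2,|a(p',q')|^2\bigr),\\
U_n(2m)&:=\frac1{n^{2m}}\sum_{g\in D_{4m}}\ \sum_{(P,Q)\in\M_n(\pi_g)}\ \prod_{l=1}^{2m}\E\bigl(a_l(P)\,a_{g(l)}(Q)\bigr)\qquad(m\ge2).
\end{aligned}
\end{equation}
This is \cite[(6.8)]{FLS} with both degrees equal to $m$, in which case the power of $\mu$ appearing there is $1$.

Let $T_k$ be the monic Chebyshev polynomial, $T_k(2\cos\vartheta)=2\cos(k\vartheta)$, and set
$$\Gamma_k^y(x,\tau):=\tau^{2k}y^{k/2}\,T_k\Bigl(\frac{x/\tau^2-(1+y)}{\sqrt y}\Bigr)\qquad(y,\tau>0).$$
We write $\Gamma_{k,n}$ for this polynomial with $y=s/t$ and $\tau^2=\sigma^2t/n$, that is,
\begin{equation}\label{gamma}
\Gamma_{k,n}(x)=d_n^{k/2}\,T_k\Bigl(\frac{x-b_n}{\sqrt{d_n}}\Bigr),\qquad b_n:=\sigma^2\,\frac{s+t}n,\quad d_n:=\sigma^4\,\frac{st}{n^2}.
\end{equation}

\begin{theorem}\label{main}
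Suppose that $\beta_2(n)=\calo(n^\vep)$ for all $\vep>0$.
\begin{itemize}
\item[(a)] Every joint cumulant of order at least three of the traces $\tr(\W_n^k)$, $k\ge1$, is $\calo(n^{-1+\vep})$ for all $\vep>0$. For any $k_1,\ldots,k_j$, the vector
$$\bigl(\tr(\W_n^{k_i})-\E\tr(\W_n^{k_i})\bigr)_{i\in[j]}$$
converges in distribution along a subsequence if and only if its covariance matrix converges along it. The limit is then Gaussian, possibly degenerate.
\item[(b)] If also $\beta_0(n)\beta_2(n)^\eta=o(n^2)$ for all $\eta>0$, then for all $j,k\ge1$
\begin{equation}\label{cov}
\Cov\bigl(\tr\Gamma_{j,n}(\W_n),\tr\Gamma_{k,n}(\W_n)\bigr)=\delta_{jk}U_n(2j)+o(1).
\end{equation}
\end{itemize}
\end{theorem}

\begin{cor}\label{cor}
Under the hypotheses of Theorem \ref{main}(b), fix $y,\tau>0$ and put
$$\Delta_n:=|b_n-\tau^2(1+y)|+|d_n-\tau^4y|.$$
Then \eqref{cov} holds for all $j,k$ with the polynomials $\Gamma_k^y(\cdot,\tau)$ in place of $\Gamma_{k,n}$ if and only if
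\begin{equation}\label{criterion}
\Delta_nU_n(2m)\to0\qquad\text{for every }m\ge1.
\end{equation}
In particular, it holds for $y=\kappa/\mu$ and $\tau=\sigma\sqrt\mu$ if $\beta_2(n)$ is bounded, or if $|s/n-\kappa|+|t/n-\mu|=\calo(n^{-\vep})$ for some $\vep>0$.
\end{cor}

\begin{remark}
The wording of \cite[Thm.\ 2.3]{FLS} differs from ours in two places. Part (a) is stated there without centering and without a condition on the covariances; what is proved there is that the higher cumulants tend to zero. Part (b) is stated with the fixed parameters $y=\kappa/\mu$ and $\tau=\sigma$. Read literally, both assertions can fail, as Remark \ref{examples} shows. Theorem \ref{main} and Corollary \ref{cor} assume exactly the growth conditions of \cite{FLS}, and they give the centered form of (a) and the printed form of (b) in every case in which these are true.
\end{remark}

\section{Some facts about walks}
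\label{facts}

We write $A\lesssim B$ if $|A|\le C\beta_2(n)^C B$ for a constant $C$ that does not depend on $n$. The lengths of all walks are fixed.

An \emph{exploration} of a partition $\pi$ is a listing of all positions in which every position but the first comes after one of its neighbors or after a member of its own block. A position is \emph{forced} if it is the first of its block and comes after both of its neighbors. Note that by growing an arc in both directions, one can run through a circle with any two distinct positions as the first and the last.

\begin{lemma}\label{count}
~
\begin{itemize}
\item[(i)] If $\pi$ has an exploration with at least $r$ forced positions, then $\#\M_n(\pi)\lesssim n^{\#\pi+1-r}$.
\item[(ii)] Suppose that this exploration starts with two neighbors from one block. If we count only the tuples with different index pairs at these two positions, the bound improves by a factor $\beta_0(n)/n^2$.
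\item[(iii)] If $\pi$ is a partition of one circle, and the equivalence classes belonging to $c\ge1$ of its blocks are prescribed, then the number of such walks in $\M_n(\pi)$ is $\lesssim n^{\#\pi-c}$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose the index pairs in the order of the exploration. The first position allows $st$ choices. A position that is not the first of its block allows at most $\beta_2(n)$. Each of the other $\#\pi-1$ positions inherits a coordinate from a neighbor, so it allows at most $s\vee t$ choices, and at most one if it is forced. This gives (i). In (ii), the first two positions together allow at most $\beta_0(n)$ choices. For (iii), go around the circle, starting in a prescribed block. All positions in prescribed blocks now allow at most $\beta_2(n)$ choices.
\end{proof}

\section{The decay of higher cumulants}
\label{higher}

Recall that the joint cumulant is
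$$\Cum_j(X_1,\ldots,X_j)=\sum_\nu(-1)^{\#\nu-1}(\#\nu-1)!\prod_{B\in\nu}\E\prod_{i\in B}X_i,$$
where $\nu$ runs over the partitions of $[j]$ (see \cite[II.12]{Shiryaev}). It is multilinear, and it vanishes if its arguments split into two nonempty independent families.

\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $j\ge3$ and $k=k_1+\cdots+k_j$. By \eqref{trace},
$$\Cum_j\bigl(\tr(\W_n^{k_1}),\ldots,\tr(\W_n^{k_j})\bigr)=\frac1{n^k}\sum_\pi\sum_{(P^1,\ldots,P^j)\in\M_n(\pi)}\Cum_j\bigl(a(P^1),\ldots,a(P^j)\bigr).$$
The summands are uniformly bounded by \eqref{moments}. They vanish unless $\pi$ has no singletons and its blocks connect all the circles. For such a $\pi$, every initial piece of an exploration can be completed. We find one with $r$ forced positions, where $\#\pi-r\le k-2$.
\begin{itemize}
\item Suppose that no block meets a circle in exactly one position. A block $B$ that meets $h_B$ circles then has at least $2h_B$ elements, and $\sum_B(h_B-1)\ge j-1$ by connectedness. So $k\ge\#\pi+2$, and $r=0$ suffices.
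\item Suppose that some block meets a circle in exactly one position, but $\pi$ is not a pairing. Then $\#\pi\le k-1$. Run through that circle first and end at that position, which is then forced.
\item Suppose that $\pi$ is a pairing, so $\#\pi=k$. As $j\ge3$, some circle has positions $e,f$ whose partners $e',f'$ lie on two further, distinct circles. Run through the circle of $e'$, ending at $e'$, and then through the circle of $e$, from $e$ to $f$. Both $e'$ and $f$ are forced.
\end{itemize}
By Lemma \ref{count}(i), the cumulant is $\lesssim n^{-1}$.

If the covariance matrix converges along a subsequence, the method of moments now gives a Gaussian limit with the limiting covariance. Conversely, suppose that the centered vector converges in distribution. If the variance of a component tended to infinity along a further subsequence, the standardized component would be asymptotically standard normal, contradicting tightness. So the covariance matrices are bounded, and each of their limit points is the covariance of the limit law.
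\end{proof}

\section{Matchings and Chebyshev polynomials}
\label{matchings}

Let $k\ge2$. A \emph{dimer} is a set $\{l,l+1\}$ of two neighbors on the circle of length $2k$, and a \emph{matching} is a set $H$ of disjoint dimers, possibly empty. Give a walk $P$ of length $2k$ the weight
\begin{equation}\label{xi}
\xi(P):=\sum_H\ \prod_{\{l,l+1\}\in H}\bigl(-\sigma^2\,\mathbf 1_{\{P_l=P_{l+1}\}}\bigr)\prod_{l\notin\bigcup H}a_l(P).
\end{equation}

\begin{lemma}\label{identity}
Up to a deterministic additive constant,
$$\tr\Gamma_{k,n}(\W_n)=\frac1{n^k}\sum_P\xi(P).$$
\end{lemma}

\begin{proof}
Put $\alpha_l=\sigma^2t/n$ for odd $l$ and $\alpha_l=\sigma^2s/n$ for even $l$. Fix $H$ and sum its term in \eqref{xi} over $P$. At a dimer $\{l,l+1\}$, the coordinate shared by $P_l$ and $P_{l+1}$ is free, and the other two coordinates must agree. So we obtain the trace of $\Y_n\Y_n^*\cdots\Y_n\Y_n^*$, with the factors $l$ and $l+1$ of each dimer replaced by $-n\alpha_l$ times an identity matrix. The remaining factors still alternate. After division by $n^k$, the contribution of $H$ is therefore
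$$\tr\bigl(\W_n^{k-\#H}\bigr)\prod_{\{l,l+1\}\in H}(-\alpha_l)$$
if $\#H<k$, and it is deterministic if $\#H=k$. It remains to see that
\begin{equation}\label{transfer}
\sum_Hz^{2k-2\#H}\prod_{\{l,l+1\}\in H}(-\alpha_l)=\tr(A_1A_2\cdots A_{2k})=\Gamma_{k,n}(z^2),
\end{equation}
where $A_l:=\left(\begin{smallmatrix}z&-\alpha_l\\1&0\end{smallmatrix}\right)$. For the first equality, expand the trace and let the index between $A_l$ and $A_{l+1}$ be $2$ precisely when $\{l,l+1\}\in H$. For the second, note that $A_1A_2$ has trace $z^2-b_n$ and determinant $d_n$. If $z^2-b_n=2\sqrt{d_n}\cos\vartheta$, its eigenvalues are $\sqrt{d_n}\,e^{\pm i\vartheta}$. Hence $\tr((A_1A_2)^k)=2d_n^{k/2}\cos(k\vartheta)$, which is \eqref{gamma}.
\end{proof}

\section{The covariances: reduction to simple walks}
\label{simple}

Call a walk \emph{simple} if its index pairs are pairwise inequivalent, and put
$$Z_1:=\frac1n\sum_{p,q}\bigl(|a(p,q)|^2-\sigma^2\bigr),\qquad Z_k:=\frac1{n^k}\sum_{\substack{P\text{ simple}\\ \text{of length }2k}}a(P)\quad(k\ge2).$$
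These variables are centered. They are real, because reversing a walk conjugates $a(P)$.

\begin{prop}\label{approx}
For every $k\ge1$,
$$\Var\bigl(\tr\Gamma_{k,n}(\W_n)-Z_k\bigr)\lesssim\rho_n:=\frac1n+\frac{\beta_0(n)}{n^2}.$$
\end{prop}

\begin{proof}
For $k=1$ the difference is constant, so let $k\ge2$. A \emph{spike} of a walk $P$ is a block of its partition that has the form $\{l,l+1\}$ with $P_l=P_{l+1}$. Sort the walks into \emph{types} according to their partition and their set of spikes. The number of types is bounded, and $\xi(P)=a(P)$ if $P$ is simple. By Lemma \ref{identity} and the triangle inequality in $L^2$, it suffices to show that
\begin{equation}\label{goal}
\sum_{P,Q\in\calt}\bigl|\Cum_2\bigl(\xi(P),\overline{\xi(Q)}\bigr)\bigr|\lesssim n^{2k}\rho_n
\end{equation}
for each type $\calt$ of non-simple walks. The summands are uniformly bounded. Let $\calt$ have the partition $\pi$, with $u$ singletons and $v$ spikes.

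\emph{Counting $Q$.} Only dimers with equal index pairs contribute to \eqref{xi}. No such dimer meets a singleton, and the only one that meets a spike is the spike itself. Hence $\xi(Q)$ splits off the factor $a_l(Q)$ for a singleton $\{l\}$, and the factor $|a(Q_l)|^2-\sigma^2$ for a spike $\{l,l+1\}$. In both cases the factor is centered, and the rest of $\xi(Q)$ involves no entry from its class. So the summand in \eqref{goal} vanishes unless $P$ visits these $u+v$ classes. It also vanishes if $P$ and $Q$ have no class in common. Since $P$ visits at most $2k$ classes, Lemma \ref{count}(iii) shows that for each $P$ the number of contributing $Q$ is
\begin{equation}\label{countQ}
\lesssim n^{\#\pi-\max(u+v,1)}.
\end{equation}

\emph{Counting $P$.} Run through the circle, ending at a singleton if there is one. That singleton is forced, so
\begin{equation}\label{countP}
\#\calt\lesssim n^{\#\pi+1-\min(u,1)}.
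\end{equation}
The exponents in \eqref{countQ} and \eqref{countP} add up to
$$(2\#\pi-u)-\bigl(\max(u+v,1)-\max(u,1)\bigr).$$
The first bracket is at most $2k$, with equality only if all blocks have size at most two. The second is nonnegative, and it vanishes only if $v=0$ or $(u,v)=(0,1)$. Unless both equalities hold, the sum in \eqref{goal} is $\lesssim n^{2k-1}$, and we are done.

\emph{The case of equality.} Here we improve \eqref{countP} by a factor $\rho_n$. Turn the circle into a path as follows: remove a singleton if $u\ge1$, remove the spike if $v=1$, and otherwise cut between any two neighbors. The path is a union of blocks and contains no spike. It does contain a block of size two, because the walks are not simple and $k\ge2$. Number the positions along the path, and choose such a block $\{l,l'\}$, $l<l'$, with $l'-l$ minimal.

Explore $l$, $l'$, and then $l+1,\ldots,l'-1$. Continue outward along the path, and finish with the removed positions. If $u\ge1$, the removed singleton is forced as before. If $l'>l+1$, then $l'-1$ is the first of its block by minimality, so it is forced too, and we gain a factor $1/n$. If $l'=l+1$, then $P_l\ne P_{l'}$ because the block is not a spike, and Lemma \ref{count}(ii) gains a factor $\beta_0(n)/n^2$.
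\end{proof}

\section{The covariances: reduction to dihedral pairings}
\label{dihedral}

\begin{lemma}\label{orth}
We have $\E(Z_jZ_k)=0$ for $j\ne k$. Moreover, $U_n(2k)\lesssim1$ and $\E(Z_k^2)-U_n(2k)\lesssim1/n$.
\end{lemma}

\begin{proof}
The sum defining $U_n(2k)$ has $\lesssim n^{2k}$ bounded terms, and $\E(Z_1^2)=U_n(2)$ by independence. Now let $k\ge2$ and $j\le k$. A simple walk $P$ of length $2k$ visits $2k$ classes once each. So $a(P)$ is orthogonal to every term of $Z_j$ that misses one of these classes. For $j<k$ all terms do. For $j=k$, what remains is
$$\E(Z_k^2)=\frac1{n^{2k}}\sum_g\ \sum_{(P,Q)\in\M_n(\pi_g)}\ \prod_{l=1}^{2k}\E\bigl(a_l(P)\,a_{g(l)}(Q)\bigr),$$
where $g$ runs over all permutations of $[2k]$.

If $g\notin D_{4k}$, there is an $l$ such that $g(l)$ and $g(l+1)$ are not neighbors. Explore the positions $l+2,l+3,\ldots,l-1$ of the first circle, then their partners, then $g(l)$ and $g(l+1)$ on the second circle, and finally $l$ and $l+1$ on the first. Both $g(l)$ and $g(l+1)$ are forced, so $\#\M_n(\pi_g)\lesssim n^{2k-1}$.
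\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Proposition \ref{approx}, Lemma \ref{orth} and the Cauchy--Schwarz inequality give
$$\Cov\bigl(\tr\Gamma_{j,n}(\W_n),\tr\Gamma_{k,n}(\W_n)\bigr)-\delta_{jk}U_n(2j)\lesssim\sqrt{\rho_n}+\rho_n.$$
By hypothesis, $\beta_2(n)^\eta\rho_n\to0$ for every $\eta>0$. This proves \eqref{cov}.
\end{proof}

\section{Chebyshev polynomials with fixed parameters}
\label{fixed}

\begin{proof}[Proof of Corollary \ref{cor}]
Put $b=\tau^2(1+y)$ and $d=\tau^4y$. Then $\Gamma_k^y(\cdot,\tau)$ is given by \eqref{gamma} with $b,d$ in place of $b_n,d_n$. Expand it as $\sum_{m=1}^kc_{km}\Gamma_{m,n}$ plus a constant. The $c_{km}$ are polynomials in $b,d,b_n,d_n$, with $c_{kk}=1$ and $c_{km}=\calo(\Delta_n)$ for $m<k$. By \eqref{cov},
\begin{equation}\label{fixedcov}
\Cov\bigl(\tr\Gamma_j^y(\W_n,\tau),\tr\Gamma_k^y(\W_n,\tau)\bigr)=\sum_{m=1}^{j\wedge k}c_{jm}c_{km}U_n(2m)+o(1).
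\end{equation}
So \eqref{criterion} is sufficient. The two special cases follow from $U_n(2m)\lesssim1$.

For necessity, use induction on $m$. If \eqref{criterion} holds for all smaller indices, then \eqref{fixedcov} with $j=m<k$ gives $c_{km}U_n(2m)\to0$. Since $T_k(x)=x^k-kx^{k-2}+\cdots$ for $k\ge2$, we have
$$c_{m+1,m}=(m+1)(b_n-b),\qquad c_{m+2,m}=\binom{m+2}2(b_n-b)^2+(m+2)(d_n-d).$$
Hence $\Delta_nU_n(2m)\to0$.
\end{proof}

\begin{remark}\label{examples}
The following examples, all with $\sigma=1$, show that the changes to the wording of \cite[Thm.\ 2.3]{FLS} cannot be avoided.

In (a), centering is needed because $\E\tr(\W_n)=st/n$ is of order $n$, while the variance is $\lesssim1$. Centering alone is not enough. Take independent entries that are standard normal for even $n$ and uniform signs for odd $n$. Then $\Var\tr(\W_n)$ has the two limit points $2\kappa\mu$ and $0$.

In (b), take $y=\kappa/\mu$ and $\tau=1$. For $j=1$ and $k=2$, the covariance \eqref{fixedcov} equals
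$$2(b_n-1-y)\,U_n(2)+o(1).$$
For independent standard normal entries it tends to $4\kappa\mu(\mu-1)(1+y)$, which is nonzero unless $\mu=1$. It need not vanish for $\mu=1$ either. Let $t=n$ and $s=n+\lceil n/\log n\rceil$. Cut each diagonal $\{p-q=\mathrm{const}\}$ into segments of length $\lceil\log n\rceil$, with at most one shorter segment. Fill each segment with a single standard normal variable, independently for different segments. Then $\beta_0(n)=0$, $\beta_2(n)=\lceil\log n\rceil$ and $U_n(2)\sim2\log n$, so the covariance tends to $4$.
\end{remark}

\end{document}
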